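# Amortized LP warmstart along well-conditioned bases for linear modifications of the constraint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program with $m$ constraints, $n$ variables and constraint matrix $A+\lambda D$, solved for $p$ increasing values of $\lambda$ with $K$ simplex pivots in total. Existing warm-starting methods restart at each change of basis, and their bounds charge the rank of the perturbation at each restart. We show that this rank only has to be paid once. We assume that, after normalization, each basis matrix has an inverse of norm at most $\kappa$ at the values where it is used. Linear systems are solved to a relative residual $\delta$, operations are counted in exact real arithmetic, and $\tilde O$ hides powers of $\log(m\kappa/\delta)$. If the perturbation of the first basis has rank $\rho$, the shifted Krylov method needs $\tilde O(1+\rho+K)$ steps for all the bases together, whereas the known bound is of order $K\rho$. We then give a randomized algorithm that shares one factorization between many bases and many values of $\lambda$. For dense data, it provides the solutions, reduced costs, pivot rows and pivot columns in $\tilde O(nm^{1.38}+(\rho+K)\,nm^{0.69}+pn)$ expected operations. For $n=O(m)$ and $K\ge m$, this is $\tilde O(m^{1.69})$ per pivot and $\tilde O(m)$ per value, even when $D$ has full rank. No symmetry, diagonalizability or genericity is required.

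## 1 Introduction

The coefficients of a linear model often depend on a quantity that is not known precisely, such as an efficiency or a yield. The model is then solved for a range of values of this quantity. If it only enters the costs or the right-hand side, the factorization of the basis matrix survives each change of value. If it enters the constraint matrix, a change of value modifies the basis matrix by a term whose rank can be the number of constraints.

We consider the problems

$$\mathcal P(\lambda)\equiv\min\ c^\top x\quad\text{s.t.}\quad (A+\lambda D)x=b,\quad x\ge 0,$$

where $A,D\in\mathbb R^{m\times n}$, $m\le n$, and $\lambda$ ranges over a set $\Lambda$ of $p$ values. Norms are Euclidean or spectral, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. After an affine change of parameter and a scaling, $\Lambda\subset[0,1]$ and $\|A\|,\|D\|\le1$. For a set $B$ of $m$ variables, let

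$$M_B(z)=A_B+zD_B,\qquad z\in\mathbb C,$$

so that $\|M_B(\lambda)\|\le2$ on $[0,1]$. The basic and dual solutions satisfy $M_B(\lambda)x_B=b$ and $M_B(\lambda)^\top y=c_B$, and the reduced costs are $c-(A+\lambda D)^\top y$.

A *sweep* is a sequence of *states* $(B,\lambda)$ that starts at $(B_0,\min\Lambda)$. Each step either moves to the next value of $\Lambda$ or performs a pivot, in which the entering variable takes the position of the leaving one. Re-solving the problems in increasing order with a warm-started simplex method produces a sweep. We denote by $K$ an upper bound on its number of pivots, and we set $\rho=\operatorname{rank}D_{B_0}$. For $\kappa\ge1$, the sweep is *$\kappa$-conditioned* if

$$\|M_B(\lambda)^{-1}\|\le\kappa\quad\text{at each of its states.}$$

A basis may be singular at any other value of $\lambda$. Floating-point solvers rely on a bound of this kind (Bach et al. 2025).

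Throughout, $\ell=\log(2m\kappa)$ and $\delta\in(0,1/2]$ is a tolerance. A *$\delta$-solution* of $Mx=a$ is a vector with $\|Mx-a\|\le\delta\|a\|$. The notation $\tilde O$ hides fixed powers of $\log(2m\kappa/\delta)$. We count exact real operations, and two $m\times m$ matrices are multiplied in $O(m^\omega)$ operations, with $\omega>2$.

### 1.1 Related work

Zuidwijk (2005) expresses the objective value and the optimality conditions of one basis through eigenvalues. The work closest to ours is that of Derval et al. (2025). They evaluate one basis at many values of $\lambda$ with a decomposition of $A_B^{-1}D_B$, a low-rank reduction, or shifted Krylov subspaces (Datta and Saad 1991). They prove that the Krylov process stops after at most $\operatorname{rank}D_B+1$ steps, and they observe far fewer. All their methods restart when the basis changes, and their experiments show that frequent restarts cancel the gain. The number of bases can be exponential (Murty 1980), and optimizing the value over $\lambda$ is NP-hard (Boveroux et al. 2026). We therefore treat $K$ as a parameter.

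At a fixed $\lambda$, dynamic matrix inversion gives pivots of subquadratic cost (Sankowski 2004, van den Brand 2021). It requires updates of small rank, and a change of $\lambda$ need not be one. Exact normal forms cover all the values of $\lambda$ together. Frandsen and Sankowski (2011) update the Frobenius form after a rank-one change in about $km^2$ operations, where $k$ is the number of invariant factors. Karczmarz and Sankowski (2023) and van den Brand et al. (2026) develop the generic case $k=1$. However, one column of the tableau, written as rational functions of $\lambda$, can already have $m^2$ coefficients.

Our estimates for a single basis adapt the approach of Hyvönen and Nevanlinna (2000) and Nevanlinna (2003). They measure the resolvent as a meromorphic function and obtain Krylov bounds that are robust to low-rank perturbations. Locating eigenvalues through the singular values of shifted matrices is Girko's method in random matrix theory (see Bordenave and Chafaï 2012). Our algorithm uses subspace recycling (Parks et al. 2006), randomized range finding (Halko et al. 2011), and a volume argument from greedy reduced bases (DeVore et al. 2013).

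### 1.2 Our contribution

The new ingredient is an amortization inequality for a matrix that changes while $\lambda$ advances (Section 2). We attach to each basis a measure that counts its nearly singular points in the complex plane. Advancing $\lambda$ through a difficult region consumes the mass that lies ahead, and one pivot can restore only a polylogarithmic amount of it. For $\kappa$-conditioned sweeps, this has the following consequences.

- Section 3 shows that the shifted Krylov method takes $\tilde O(1+\rho+K)$ steps over the whole sweep. The bound is tight up to logarithmic factors.
- Section 4 shows that $\tilde O(1+(\rho+K)/s)$ factorizations suffice in expectation, with dense corrections of dimension $\tilde O(s)$. Up to the term $\rho$ and logarithms, this is the count of an ordinary simplex method that refactorizes every $s$ pivots.
- For dense data, Section 4.4 obtains $\delta$-solutions of all the systems of the sweep in $\tilde O(nm^{1.38}+(\rho+K)nm^{0.69}+pn)$ expected operations.

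To our knowledge, the last bound is the first with a subquadratic amortized cost per step for $n=O(m)$, a perturbation of full rank, and only a polylogarithmic dependence on $\kappa$.

## 2 The regularized determinant and its evolution along a sweep

This section defines the local difficulty of a basis and bounds its sum over a sweep.

### 2.1 From eigenvalues to a measure

The roots of $\det M_B(z)$ are not a suitable measure of difficulty. One pivot can move all of them, as the last column of a companion matrix shows. Moreover, eigenvalues do not determine the convergence of Krylov methods (Greenbaum et al. 1996). We use instead

$$\Phi_B(z)=\sum_{i=1}^m\log\big(\sigma_i(M_B(z))+\varepsilon\big),\qquad \varepsilon=\frac1{m\kappa}.$$

This function is defined for every set $B$ of $m$ variables, singular or not.

**Lemma 1.** *The function $\Phi_B$ is subharmonic and $(m/\varepsilon)$-Lipschitz on $\mathbb C$. The nonnegative measure $\mu_B=\frac1{2\pi}\Delta\Phi_B$ has total mass at most $\operatorname{rank}D_B$. For any two sets $B$ and $B'$,*

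$$|\Phi_{B'}(z)-\Phi_B(z)|\le|B'\setminus B|\,\log\Big(1+\frac{1+|z|}{\varepsilon}\Big).\tag{1}$$

The proof is in Appendix A. We use two standard facts on subharmonic functions (Ransford 1995, Chapters 3 and 4). First, for every smooth function $\psi$ with compact support,

$$\int\psi\,d\mu_B=\frac1{2\pi}\int\Phi_B\,\Delta\psi,\tag{2}$$

where the right-hand integral is with respect to area. Second, Jensen's formula states that

$$T_B(t,R):=\frac1{2\pi}\int_0^{2\pi}\Phi_B(t+Re^{i\theta})\,d\theta-\Phi_B(t)=\int_0^R\mu_B\big(\mathbb D(t,r)\big)\frac{dr}r,\tag{3}$$

where $\mathbb D(t,r)$ is the closed disc of center $t$ and radius $r$. We call $T_B(t,R)$ the *local characteristic* of $B$. It is a variant of Nevanlinna's characteristic function of $M_B^{-1}$.

### 2.2 Amortization of the local characteristic

**Theorem 1.** *Let $B_0,\dots,B_q$ be sets of $m$ variables with $\rho=\operatorname{rank}D_{B_0}$ and $\sum_{k=1}^q|B_k\setminus B_{k-1}|\le K$. Let*

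$$0\le t_1\le t_1'\le t_2\le t_2'\le\dots\le t_q\le t_q'\le1,$$

*let $h_k=t_k'-t_k$, and let $\lambda_k\in[t_k,t_k']$ be arbitrary. Then, with an absolute constant,*

$$\sum_{k=1}^q\max\big(T_{B_k}(\lambda_k,4h_k)-1,\ 0\big)=O(\rho\,\ell+K\ell^3).$$

*Proof.* Write $\mu_k=\mu_{B_k}$ and $\eta=\varepsilon/m$. The Lipschitz bound gives $T_{B_k}(\lambda_k,\eta)\le1$. By (3), the sum is thus at most

$$\int_\eta^4N(r)\frac{dr}r,\qquad\text{where}\quad N(r)=\sum_{k:\,4h_k\ge r}\mu_k\big(\mathbb D(\lambda_k,r)\big).$$

As $\log(4/\eta)=O(\ell)$, it suffices to prove that $N(r)=O(\rho+K\ell^2)$ for each fixed $r\in[\eta,4]$.

*The mass ahead of $t$.* Let $\gamma(w)=1+\operatorname{Re}w/\sqrt{1+|w|^2}$, which takes its values in $(0,2)$. Direct differentiation gives

$$\frac{\partial\gamma}{\partial\operatorname{Re}w}=\frac{1+(\operatorname{Im}w)^2}{(1+|w|^2)^{3/2}},\qquad|\nabla\gamma|\le\frac1{\sqrt{1+|w|^2}},\qquad|\Delta\gamma|\le\frac4{1+|w|^2}.\tag{4}$$

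Fix a smooth function $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|z|\le5$ and $0$ for $|z|\ge6$. For $t\in[0,1]$, let

$$\psi_t(z)=\chi(z)\,\gamma\Big(\frac{z-t}r\Big).$$

The integral $\int\psi_t\,d\mu_B$ is a smoothed count of the mass to the right of $t$.

*Advancing consumes mass.* By (4), $\psi_t(z)$ is nonincreasing in $t$ for every $z$. Suppose that $4h_k\ge r$. Then $[t_k,t_k']$ has a subinterval of length $r/4$ that contains $\lambda_k$. For $t$ in this subinterval and $z\in\mathbb D(\lambda_k,r)$, we have $\chi(z)=1$ and $|z-t|\le5r/4$, so that $-\partial_t\psi_t(z)\ge1/(5r)$. Hence $\psi_{t_k}-\psi_{t_k'}\ge1/20$ on this disc. Using $\psi_{t_k'}\ge\psi_{t_{k+1}}$ and $\psi_{t_q'}\ge0$, we obtain

$$\frac{N(r)}{20}\le\sum_{k=1}^q\int(\psi_{t_k}-\psi_{t_k'})\,d\mu_k\le\int\psi_{t_1}\,d\mu_0+\sum_{k=1}^q\int\psi_{t_k}\,d(\mu_k-\mu_{k-1}).\tag{5}$$

The first term on the right is at most $2\rho$ by Lemma 1.

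*Pivots restore little mass.* By (4) and the product rule,

$$|\Delta\psi_t(z)|=O\Big(1+\frac1{r^2+|z-t|^2}\Big).$$

This function vanishes for $|z|\ge6$, so $\int|\Delta\psi_t|=O(\log(8/r))=O(\ell)$. For $|z|\le6$, inequality (1) gives $|\Phi_{B_k}-\Phi_{B_{k-1}}|=O(|B_k\setminus B_{k-1}|\,\ell)$. By (2), the last sum in (5) is therefore $O(K\ell^2)$. ∎

The theorem uses neither the optimality nor the invertibility of the bases. The conditioning enters in the next two sections, where $T_B$ is converted into a computational cost.

## 3 Total number of shifted Krylov steps

This section bounds the number of steps of the matrix-free method of Derval et al. (2025), summed over all the bases of a sweep.

### 3.1 Convergence for one basis

Suppose that $M_B(t)$ is invertible, and let $E=M_B(t)^{-1}D_B$ and $g=M_B(t)^{-1}a$. The system $M_B(\lambda)x=a$ is equivalent to

$$(I+(\lambda-t)E)\,x=g.\tag{6}$$

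The method approximates its solutions, for all $\lambda$, in the subspace $\mathcal K_j(E,g)=\operatorname{span}\{g,Eg,\dots,E^{j-1}g\}$.

**Lemma 2.** *Let $M_B(t)$ be invertible, $|\lambda-t|\le h$ and $\|M_B(\lambda)^{-1}\|\le\kappa$. For every $j\ge1$, the distance from $M_B(\lambda)^{-1}a$ to $\mathcal K_j(E,g)$ is at most*

$$2^{1-j}\,m\kappa\,e^{1+T_B(\lambda,4h)}\,\|a\|.$$

The proof is in Appendix A. Transposition does not change $\Phi_B$. The lemma thus also applies to the dual systems, with $\tilde E=M_B(t)^{-\top}D_B^\top$ in place of $E$.

### 3.2 Summing over the bases

The method starts a primal and a dual Arnoldi process at the first value of $\Lambda$. It restarts them at each value where the solver has pivoted, with the last basis reached at this value and its factorization. Each process is extended until, for each value evaluated so far, its subspace contains a $\delta$-solution of (6) or of its dual counterpart. A least-squares problem with the Arnoldi matrix finds such a solution when it exists.

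**Theorem 2.** *On a $\kappa$-conditioned sweep with at most $K$ pivots, the total number of Arnoldi steps is*

$$O\big(\rho\,\ell+(K+1)(\ell^3+\log(1/\delta))\big).$$

*Proof.* Let $(B_k,t_k)$, $k=1,\dots,q$, be the states at which the processes start, so that $q\le K+1$. Let $t_k'=t_{k+1}$ for $k<q$, $t_q'=\max\Lambda$ and $h_k=t_k'-t_k$. The basis $B_k$ is evaluated on $\Lambda\cap[t_k,t_k']$. Let $\lambda_k$ maximize $T_{B_k}(\cdot,4h_k)$ on this set, and let $T_k$ be the maximum.

The matrix of (6) has norm at most $2\kappa$, and $\|g\|\ge\|a\|/2$. By Lemma 2, after $j$ steps the smallest relative residual at each of these values is at most $8m\kappa^2e^{1+T_k}2^{-j}$. Each of the two processes of $B_k$ thus stops after $O(T_k+\ell+\log(1/\delta))$ steps. Theorem 1 gives $\sum_kT_k\le q+O(\rho\ell+K\ell^3)$. ∎

Derval et al. (2025) use the iterates of the full orthogonalization method. One of the first $j$ such iterates has a residual within a factor $\sqrt{j+1}$ of the smallest one (Saad 2003, Section 6.5.7). The bound therefore holds for them too, if each value of $\lambda$ may use its own iterate.

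Neither $K$ nor $\rho$ can be removed from the bound. Each restart takes at least one step, and a sweep can have $K$ restarts. For the term $\rho$, take $\Lambda=\{0,1/\rho,\dots,1\}$, $\beta=1/(4\rho^2)$ and the constraints

$$x_0=1,\qquad(i/\rho+\beta-\lambda)(x_i-x_0)=\beta x_0\quad(i=1,\dots,\rho).$$

At $\lambda=j/\rho$, we have $x_i-x_0=1/(1+4\rho(i-j))$. The only basis is thus optimal on $\Lambda$, and $\kappa$ is polynomial in $\rho$ after scaling. For $1\le i,j\le\rho$, these differences form a matrix within $1/3$ of the identity. For a suitable inverse polynomial $\delta$, a subspace that contains $\delta$-solutions for all the values must therefore have dimension at least $\rho$.

## 4 Sharing one factorization between bases and parameter values

The method of Section 3 needs a new factorization at each restart. This section removes most of these factorizations.

We say that an algorithm *serves* a sweep if it returns $\delta$-solutions of the following systems:

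- at each state, $M_B(\lambda)x=b$ and $M_B(\lambda)^\top y=c_B$;
- for each pivot, one column system $M_B(\lambda)x=A_j+\lambda D_j$ and one row system $M_B(\lambda)^\top y=e_i$.

Each vector $y$ is returned with the product $(A+\lambda D)^\top y$, which gives the reduced costs or the pivot row. These are the vectors used by the primal and dual simplex methods with Dantzig's rule. A $\delta$-solution lies within $\kappa\delta\|a\|$ of the exact one, where $a$ is the right-hand side, so the optimality tests hold up to a corresponding tolerance. The steps of the sweep may depend on the vectors returned earlier, provided that the bounds $K$ and $\kappa$ hold in every run.

### 4.1 Numerical rank of the powers of $E$

The Neumann series of (6) is only guaranteed to converge for $|\lambda-t|<1/\kappa$. The next lemma shows that, on a longer interval, its remainder is close to a matrix whose rank is governed by the local characteristic.

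**Lemma 3.** *Let $t\in[0,1]$, $\|M_B(t)^{-1}\|\le\kappa$ and $E=M_B(t)^{-1}D_B$. If $h>0$ and the integer $s\le m$ satisfies $s\ge2T_B(t,4h)+4$, then*

$$\sigma_s\big((hE)^d\big)\le2m\kappa\,2^{-d}\qquad\text{for every }d\ge1.$$

*The same bound holds for $\tilde E$.*

The proof is in Appendix A.

### 4.2 A recycled block Krylov subspace

Fix an integer $s$ with $8\le s\le m/2$, a tolerance $\delta'\in(0,1/2]$ and the depth

$$d=\big\lceil\log_2(28\,m^{3/2}\kappa^2/\delta')\big\rceil.$$

The algorithm works in *phases*. A phase that starts at the state $(\bar B,t)$ factorizes $\bar M=M_{\bar B}(t)$, which defines $E$ and $\tilde E$. It also draws a standard Gaussian matrix $\Omega\in\mathbb R^{m\times2s}$.

The *primal seeds* are $b$ and the columns $A_j$ and $D_j$ of every variable that has entered, left or appeared in a column system during the phase. The *dual seeds* are $c_{\bar B}$ and the unit vectors of the positions that have changed or appeared in a row system. The algorithm maintains

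$$\begin{aligned}\mathcal W&=\operatorname{range}(E^d\Omega)+\operatorname{span}\{E^k\bar M^{-1}a:\ 0\le k<d,\ a\text{ a primal seed}\},\\ \tilde{\mathcal W}&=\operatorname{range}(\tilde E^d\Omega)+\operatorname{span}\{\tilde E^k\bar M^{-\top}a:\ 0\le k<d,\ a\text{ a dual seed}\}.\end{aligned}$$

To solve a system at the current state, it minimizes the residual over $\mathcal W$, or over $\tilde{\mathcal W}$ for a transposed system. If the result is a $\delta'$-solution, it is returned. Otherwise the phase *fails*, and the system is solved again in a new phase that starts at the current state. The new subspace contains the exact solution. A new phase also starts once the current one has seen $s$ pivots.

**Proposition 1.** *On a $\kappa$-conditioned sweep with at most $K$ pivots, the expected number of phases is $O(1+(\rho\ell+K\ell^3)/s)$.*

*Proof.* Let $X$ be a fixed real $m\times m$ matrix and $\Pi$ the orthogonal projector onto the range of $X\Omega$. Halko et al. (2011, Theorem 10.5) show that

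$$\mathbb E\,\|(I-\Pi)X\|_F\le\Big(1+\frac s{s-1}\Big)^{1/2}\Big(\sum_{i>s}\sigma_i(X)^2\Big)^{1/2}.$$

By Markov's inequality, $\|(I-\Pi)X\|\le7\sqrt m\,\sigma_s(X)$ with probability at least $3/4$. We call a phase *good* if this holds for both $X=E^d$ and $X=\tilde E^d$. Given the past, each phase is good with probability at least $1/2$. The expected number of phases is thus at most twice any bound on the number of good phases that holds in every run.

Consider a good phase that fails at a state $(B,\lambda)$, on a system $M_B(\lambda)x=a$ with exact solution $x$. Let $h=\lambda-t$. The vector

$$a'=M_{\bar B}(\lambda)x=a+\big(M_{\bar B}(\lambda)-M_B(\lambda)\big)x$$

is a combination of primal seeds, and $(I+hE)x=\bar M^{-1}a'$. Iterating this equation gives

$$x=\sum_{k<d}(-hE)^k\bar M^{-1}a'+(-hE)^dx.$$

This identity holds even if $M_{\bar B}(\lambda)$ is singular. The sum belongs to $\mathcal W$, and $\|x\|\le\kappa\|a\|$. The smallest residual over $\mathcal W$ is therefore at most

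$$14\sqrt m\,\kappa\,\sigma_s\big((hE)^d\big)\,\|a\|.\tag{7}$$

The same argument applies to a transposed system, with $\tilde E$. Indeed, $c_B-c_{\bar B}$ and $(M_{\bar B}(\lambda)-M_B(\lambda))^\top y$ are supported on the positions that have changed.

Since the phase fails, $h>0$. If $s\ge2T_{\bar B}(t,4h)+4$, Lemma 3 would bound (7) by $\delta'\|a\|$, which is impossible. Hence

$$T_{\bar B}(t,4h)-1>(s-6)/2\ge s/8.$$

The intervals $[t,\lambda]$ of successive failed phases are ordered as in Theorem 1, and their bases $\bar B$ form a subsequence of the sweep. There are thus $O((\rho\ell+K\ell^3)/s)$ good phases that fail. At most $K/s+1$ phases do not fail. ∎

### 4.3 Reusing earlier solutions

We now make the number of systems passed to the phases independent of $p$. Let $J$ be the smallest positive integer with

$$2^J>2688\,Jm\kappa^2/\delta^2,\tag{8}$$

and let $\delta'=2^{-J}$. Then $\delta'\le\delta/2$, and both $J$ and $d$ are $O(\log(2m\kappa/\delta))$.

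The algorithm keeps a list of earlier answers to $M_B(\lambda)x=b$, together with their products with $A_B$ and $D_B$. At a new state, it first minimizes the residual over the span of this list. If this gives no $\delta$-solution, it obtains a $\delta'$-solution from Section 4.2 and appends it. The list is emptied at each pivot, and also when it is *full*, that is, when it has $2J$ elements. A second list does the same for $M_B(\lambda)^\top y=c_B$ and stores the products with $A^\top$ and $D^\top$. Row and column systems go directly to Section 4.2.

**Proposition 2.** *On a $\kappa$-conditioned sweep with at most $K$ pivots, $\tilde O(1+\rho+K)$ systems are passed to Section 4.2.*

*Proof.* It suffices to show that a list becomes full $O(\rho\ell+K\ell^3)$ times. We treat the first list, as the second is symmetric, and we normalize $\|b\|=1$. Let the columns of $X$ be the elements of a full list. They were computed for one basis $B$, at values that span an interval $[t,t+h]$.

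Each column has a residual of at most $\delta/2$ at its own value. At this value, every combination of the earlier columns has a residual larger than $\delta$. The column is thus at distance at least $\delta/4$ from the span of the earlier ones. The product of these distances equals the product of the singular values of $X$, so

$$(\delta/4)^{2J}\le\prod_{i=1}^{2J}\sigma_i(X)\le\big(\sigma_1(X)\,\sigma_{J+1}(X)\big)^J.\tag{9}$$

Each column is within $\kappa2^{-J}$ of an exact solution. In particular, $\sigma_1(X)\le2\kappa\sqrt{2J}$.

Suppose that $T_B(\lambda,4h)\le2$ at all the values of the list. By Lemma 2, all the columns are then within $42m\kappa2^{-J}$ of one subspace of dimension at most $J$. This gives $\sigma_{J+1}(X)\le42m\kappa2^{-J}\sqrt{2J}$, and (9) contradicts (8). The interval of each full list therefore contains a value with $T_B(\lambda,4h)>2$. Theorem 1 bounds the number of such intervals. ∎

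### 4.4 Complexity

**Theorem 3.** *Let $\kappa$, $\delta$ and an integer $s$ with $8\le s\le m/2$ be given. The algorithm of Sections 4.2 and 4.3 serves every $\kappa$-conditioned sweep with $p$ values and at most $K$ pivots. Its answers always meet the tolerance, and it uses in expectation:*

1. *$\tilde O(1+(\rho+K)/s)$ factorizations of basis matrices;*
2. *$\tilde O(s+\rho+K)$ solves with these factorizations and products of a vector with $A$, $D$ or their transposes;*
3. *$\tilde O\big((s+\rho+K)(ms+s^\omega)+(p+K)n\big)$ further operations.*

*Proof.* Every answer is accepted on the basis of its residual, and the first count is Proposition 1.

A phase has $O(s)$ seeds, so $\mathcal W$ has $\nu=O(sd)$ generators. Let $W$ be the matrix of these generators. We maintain $Y=[A_BW\ \ D_BW]$ and the Gram matrix $Y^\top Y$. The generators and their products take $O(sd)$ solves and products per phase. Appending a generator costs $O(m\nu)$ further operations. A pivot changes $Y$ by a matrix of rank at most two, and costs $O(m\nu+\nu^2)$ operations. The same holds for $\tilde{\mathcal W}$, with $A_B^\top$ and $D_B^\top$. A phase thus takes $\tilde O(s)$ solves and products, and $\tilde O(ms^2)$ further operations.

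For one system, the normal equations of the least-squares problem are formed from $Y$ and $Y^\top Y$ in $O(m\nu+\nu^2)$ operations. They are consistent, and Gaussian elimination finds a solution in $O(\nu^\omega)$ operations. The answer and its residual cost $O(m\nu)$ operations, and the vectors stored or returned with it take $O(1)$ products. Proposition 2 bounds the number of these systems. Finally, the two lists cost $\tilde O(n)$ operations at each of the at most $p+K$ states. ∎

Theorem 3 accesses $A$ and $D$ through factorizations, solves and products, so it can use their sparsity. For dense data, the solves and products of a phase can be done together in advance.

**Corollary 1.** *Let $2<\omega\le1+\sqrt2$, and let $\kappa$ and $\delta$ be given. Every $\kappa$-conditioned sweep with $p$ values and at most $K$ pivots can be served in*

$$\tilde O\big(nm^{\omega-1}+(\rho+K)\,nm^{(\omega-1)/2}+pn\big)$$

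*expected operations.*

*Proof.* All the possible seeds of a phase are known when it starts. They are the columns of $[A\ D\ b]$ and of $[I\ c_{\bar B}]$. We compute at that moment all the possible generators, including $E^d\Omega$ and $\tilde E^d\Omega$. We multiply the primal ones by $A_{\bar B}$ and $D_{\bar B}$, and the dual ones by $A^\top$ and $D^\top$. Together with the inversion of $\bar M$, this takes $O(dnm^{\omega-1})$ operations.

During the phase, generators are read from these tables. For a primal generator $w$, the vectors $A_Bw$ and $D_Bw$ are obtained in $O(ms)$ operations, since $B$ and $\bar B$ differ in at most $s$ positions. For a dual generator, $A_B^\top w$ and $D_B^\top w$ are subvectors of stored products. The products of an answer with $A$ and $D$, or with their transposes, are combinations of $\tilde O(s)$ stored vectors.

A phase thus costs $\tilde O(nm^{\omega-1}+ms^2)$ operations, and a system costs $\tilde O(ns+s^\omega)$. Take $s=\lceil m^{(\omega-1)/2}\rceil$. Then $ms^2=O(nm^{\omega-1})$, and $s^\omega=O(ms)$ because $(\omega-1)^2\le2$. Propositions 1 and 2 give the bound. This choice satisfies $8\le s\le m/2$ unless $m$ is bounded by a constant, in which case direct solves cost $O(n)$ per state. ∎

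The value $\omega=2.38$ (Coppersmith and Winograd 1990) gives the exponents stated in the introduction. Table 1 compares the bounds. The gain concerns sweeps with many changes of basis. For a single basis and few values, one decomposition remains cheaper.

**Table 1.** Cost of a sweep for dense data, $n=O(m)$ and a perturbation of full rank.

| Method | Total cost | $p,q,K=\Theta(m)$ and $\omega=2.38$ |
|---|---|---|
| Factorization at each value | $pm^\omega$ | $m^{3.38}$ |
| Zuidwijk (2005) | $qm^{\omega+1}+pm^2$ | $m^{4.38}$ |
| Decompositions of Derval et al. (2025) | $qm^\omega+pm^2$ | $m^{3.38}$ |
| Corollary 1 | $m^\omega+(m+K)m^{(\omega+1)/2}+pm$ | $m^{2.69}$ |

*Here $q\le K+1$ is the number of bases evaluated. The first three methods are exact, and the cost of the pivots must be added to theirs. The last bound includes the pivots. It holds in expectation, up to logarithmic factors, for $\delta$-solutions on a $\kappa$-conditioned sweep.*

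## 5 Conclusion

Along an increasing sweep of well-conditioned bases, the rank of the perturbation and the number of pivots contribute additively to the cost of warm starts, up to logarithmic factors. This gives a nearly tight bound on the total number of shifted Krylov steps. It also allows one factorization to serve many bases and many values of $\lambda$. For dense problems with $n=O(m)$ and $K\ge m$, the amortized cost of a pivot becomes subquadratic.

The results do not bound the number of pivots, and they certify optimality only up to a tolerance. They are stated in exact real arithmetic, and rounding errors are not analyzed. We report no experiments. The constants and the factor $\ell^3$ have not been optimized, and they are too large to predict the step counts on a given instance.

## References

Bach E, Black AE, Huiberts S, Kafer S (2025) Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613.

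Bhatia R (1997) *Matrix Analysis*. Springer.

Bordenave C, Chafaï D (2012) Around the circular law. *Probab. Surveys* 9:1–89.

Boveroux L, Carvalho M, Lodi A, Louveaux Q (2026) On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.

Coppersmith D, Winograd S (1990) Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9:251–280.

Datta BN, Saad Y (1991) Arnoldi methods for large Sylvester-like observer matrix equations, and an associated algorithm for partial spectrum assignment. *Linear Algebra Appl.* 154–156:225–244.

Derval G, Miftari B, Ernst D, Louveaux Q (2025) Efficient LP warmstart for linear modifications of the constraint matrix. arXiv:2501.04151, revised version.

DeVore R, Petrova G, Wojtaszczyk P (2013) Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37:455–466.

Frandsen GS, Sankowski P (2011) Dynamic normal forms and dynamic characteristic polynomial. *Theoret. Comput. Sci.* 412:1470–1483.

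Greenbaum A, Pták V, Strakoš Z (1996) Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17:465–469.

Halko N, Martinsson PG, Tropp JA (2011) Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53:217–288.

Hyvönen S, Nevanlinna O (2000) Robust bounds for Krylov methods. *BIT* 40:267–290.

Karczmarz A, Sankowski P (2023) Sensitivity and dynamic distance oracles via generic matrices and Frobenius form. arXiv:2308.08870.

Murty KG (1980) Computational complexity of parametric linear programming. *Math. Programming* 19:213–219.

Nevanlinna O (2003) *Meromorphic Functions and Linear Algebra*. American Mathematical Society.

Parks ML, de Sturler E, Mackey G, Johnson DD, Maiti S (2006) Recycling Krylov subspaces for sequences of linear systems. *SIAM J. Sci. Comput.* 28:1651–1674.

Ransford T (1995) *Potential Theory in the Complex Plane*. Cambridge University Press.

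Saad Y (2003) *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM.

Sankowski P (2004) Dynamic transitive closure via dynamic matrix inverse. *Proc. FOCS*.

van den Brand J (2021) Unifying matrix data structures: Simplifying and speeding up iterative algorithms. *Proc. SOSA*.

van den Brand J, Karczmarz A, Patel A (2026) Dynamic distances without matrix inverse. arXiv:2610.28573.

Zuidwijk RA (2005) Linear parametric sensitivity analysis of the constraint coefficient matrix in linear programs. ERIM report, Erasmus University Rotterdam.

## A Proofs

For a square complex matrix $Y$, let $S(Y)=\sum_i\log(1+\sigma_i(Y))$. Rotfel'd's inequality (Bhatia 1997, Section IV.2) states that $\sum_if(\sigma_i(\cdot))$ is subadditive for every concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. In particular, $S(Y+Y')\le S(Y)+S(Y')$. We also have

$$\max_{\|Z\|\le\varepsilon}|\det(Y+Z)|=\prod_i(\sigma_i(Y)+\varepsilon),\qquad\max_{\|Z\|\le1}\log|\det(I+ZY)|=S(Y).\tag{10}$$

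Indeed, the singular value decomposition reduces both statements to a nonnegative diagonal $Y$. Each determinant then expands in the principal minors of $Z$, and a minor of order $k$ has modulus at most $\|Z\|^k$. The choices $Z=\varepsilon I$ and $Z=I$ give equality.

Below, $M=M_B$ and $\Phi=\Phi_B$. When $M(z)$ is invertible,

$$\Phi(z)=\log|\det M(z)|+S\big(\varepsilon M(z)^{-1}\big).\tag{11}$$

The last term is at most $m\varepsilon\kappa=1$ if $\|M(z)^{-1}\|\le\kappa$.

*Proof of Lemma 1.* Each singular value of $M(z)$ is $1$-Lipschitz in $z$, so $\Phi$ is $(m/\varepsilon)$-Lipschitz. By (10), $\Phi$ is the maximum of the functions $\log|\det(M(z)+Z)|$ over $\|Z\|\le\varepsilon$. Each of them is the logarithm of the modulus of a polynomial and satisfies the sub-mean inequality. The continuous function $\Phi$ is therefore subharmonic.

For $i>\operatorname{rank}D_B$, Weyl's inequality gives $\sigma_i(M(z))\le\|A_B\|\le1$. Hence $\Phi(z)\le(\operatorname{rank}D_B)\log|z|+O(1)$ as $|z|\to\infty$. Letting $R\to\infty$ in (3) bounds the mass of $\mu_B$.

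The function $\Phi_B$ does not depend on the order of the columns, so it suffices to prove (1) when $M$ and $M'=M_{B'}$ differ in one column. Their difference then has rank at most one, and $\sigma_{i+1}(M'(z))\le\sigma_i(M(z))$. Consequently,

$$\Phi_{B'}(z)-\Phi_B(z)\le\log\frac{\sigma_1(M'(z))+\varepsilon}{\sigma_m(M(z))+\varepsilon}\le\log\Big(1+\frac{1+|z|}\varepsilon\Big).$$

Exchanging $B$ and $B'$ completes the proof. ∎

*Proof of Lemma 2.* The case $h=0$ is trivial. Let $T=T_B(\lambda,4h)$, and let $u$ be the harmonic function inside $\mathbb D(\lambda,4h)$ with boundary values $\Phi$. Then $u\ge\Phi$ and $u(\lambda)=\Phi(\lambda)+T$. Choose a holomorphic function $f$ with real part $u$, and set

$$\varphi(z)=e^{-f(z)}\det M(z),\qquad G(z)=e^{-f(z)}\operatorname{adj}(M(z))\,a.$$

The norm of the adjugate is $\sigma_1\cdots\sigma_{m-1}\le e^{\Phi(z)}/\varepsilon$. Thus $\|G(z)\|\le m\kappa\|a\|$ inside the disc, and in particular on $\mathbb D(t,2h)$.

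Near $t$,

$$G(z)=\varphi(z)M(z)^{-1}a=\varphi(z)\sum_{i\ge0}(t-z)^iE^ig.$$

The first $j$ Taylor coefficients of $G$ at $t$ therefore lie in the complex span of $\mathcal K_j(E,g)$. Let $G_j$ be the sum of the corresponding terms. Since $|\lambda-t|\le h$, Cauchy's estimates on $\mathbb D(t,2h)$ give

$$\|G(\lambda)-G_j(\lambda)\|\le2^{1-j}m\kappa\|a\|.$$

By (11), $|\varphi(\lambda)|\ge e^{-T-1}$. Since $M(\lambda)^{-1}a=G(\lambda)/\varphi(\lambda)$, the real part of $G_j(\lambda)/\varphi(\lambda)$ is a vector of $\mathcal K_j(E,g)$ within the stated distance. ∎

*Proof of Lemma 3.* Let $R=4h$, $T=T_B(t,R)$ and $X=(-RE)^d$. By (10), there is a matrix $Z$ with $\|Z\|\le1$ and $\log|\det(I+\frac\varepsilon2ZX)|=S(\frac\varepsilon2X)$. We apply the sub-mean inequality to the logarithm of the modulus of the polynomial $w\mapsto\det(I-wX+\frac\varepsilon2ZX)$. Factoring out $\det(I-wX)$ and using (10) again gives

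$$S\big(\tfrac\varepsilon2X\big)\le\operatorname*{mean}_{|w|=1}\Big[\log|\det(I-wX)|+S\big(\tfrac\varepsilon2X(I-wX)^{-1}\big)\Big].\tag{12}$$

The finitely many $w$ for which $I-wX$ is singular do not affect the mean.

With $\zeta$ ranging over the $d$ roots of $\zeta^d=w$, we have

$$I-wX=\prod_\zeta(I+\zeta RE),\qquad wX(I-wX)^{-1}=-I+\frac1d\sum_\zeta(I+\zeta RE)^{-1}.$$

Moreover, $I+\zeta RE=M(t)^{-1}M(t+\zeta R)$ and $\|M(t)\|\le2$. The subadditivity of $S$ and the bound $S(\frac\varepsilon2I)\le1$ give

$$S\big(\tfrac\varepsilon2X(I-wX)^{-1}\big)\le1+\sum_\zeta S\big(\varepsilon M(t+\zeta R)^{-1}\big).$$

By (11), the bracket in (12) is thus at most

$$1+\sum_\zeta\big(\Phi(t+\zeta R)-\log|\det M(t)|\big)\le1+\sum_\zeta\big(\Phi(t+\zeta R)-\Phi(t)+1\big).$$

Taking the mean yields $S(\frac\varepsilon2X)\le1+d(T+1)\le d(T+2)\le ds/2$.

The left-hand side is at least $s\log(1+\frac\varepsilon2\sigma_s(X))$, so $\sigma_s(X)\le2m\kappa\,e^{d/2}$. Finally, $\sigma_s((hE)^d)=4^{-d}\sigma_s(X)\le2m\kappa\,2^{-d}$. The transposed matrices have the same function $\Phi$, which gives the bound for $\tilde E$. ∎
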